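# Value Regression and the Regret of Boundary Learning in Contextual Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the minimax regret of learning a finite-dimensional decision boundary under a two-sided margin condition. The reward model is arbitrary and the context law may be unknown. The answer comes from a supervised problem with no actions: locate the boundary from i.i.d. noisy values of the best arm's mean reward. Suppose that reducing the error from $\epsilon$ to $\epsilon/4$ in that problem takes $N(\epsilon)$ samples. When the arms cross transversally, the minimax regret per doubling of time is of order $\sup_\epsilon\epsilon^2\min\{n,N(\epsilon),\epsilon^{-3}\}$, with no logarithmic loss. The upper bound holds for every model, and the lower bound holds under a closure condition on the rewards of suboptimal arms. Under that condition, whenever regret $o(n^{1/3})$ is possible, the optimal rate is attained by a policy that is greedy outside $O(\log n)$ rounds. For single-index bandits with a shared unknown monotone link, we obtain logarithmic regret with many arms, unknown context densities and no stability condition. We also find the sharp transition to $n^{1/3}$ as two indices become parallel.

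## 1 Introduction

Contextual bandits with continuous covariates can have regret far below $\sqrt n$, because mistakes near the decision boundary are cheap. How far below has been settled one reward model at a time. Linear rewards permit logarithmic regret [1], often with greedy play [2]. Smooth nonparametric and single-index rewards lead to polynomial rates [3, 4].

Arya and Ong [5] found a nonparametric model with logarithmic regret. For two arms with means $g(\beta_a^\top x)$ and an unknown increasing link $g$, their Natural Boundary Learning (NBL) updates only the boundary and achieves regret $O(d\log n)$. The guarantee needs isotropic Gaussian contexts, unit-norm indices, and a decision stability condition that fails for some links. They leave open general contexts, multiple arms, global guarantees, and departures from the shared link. Behind these lies a broader question: *when the optimal policy is simple and the rewards are not, what determines the cost of learning it, and when is greedy play enough?*

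Our starting point is a feature of their stability calculation. The arms agree on the true boundary, so the learner's own mistakes do not affect its mean update to first order. The same is true of the whole distribution of its data. Misplacing the boundary by $\epsilon$ changes the mean reward by about $\epsilon$ on a set of probability about $\epsilon$. For about $\epsilon^{-3}$ rounds, a greedy learner therefore sees what the optimal policy would have seen. But $\epsilon^{-3}$ rounds also suffice for a randomized experiment to locate the boundary without any reward model. Since the two thresholds coincide, supervised estimation and model-free experimentation together cover every regime.

We make three contributions. First, we turn this observation into reductions in both directions between bandits and regression, which characterize regret for arbitrary reward models (Theorem 7). Second, we show that below the model-free rate, almost purely greedy play is optimal and, under a summability condition, its data are asymptotically i.i.d. in total variation (Corollaries 8 and 9). Third, we determine the minimax rate of the general shared-link model (Theorem 10) and extend logarithmic regret to a class with no index structure (Theorem 11).

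**Notation.** We write $[K]=\{1,\dots,K\}$, $\epsilon_j=2^{-j}$ and $z_+=\max\{z,0\}$. The Euclidean norm is $|\cdot|$, and $\mathbb B(u,r)$ is a closed metric ball. Outside Section 6 and Appendix C, the constants $c,C>0$ depend only on $L$ and $\alpha$ from Assumption 2.

## 2 Setup and Related Work

Contexts $X_t$ are i.i.d. with law $P$. After seeing $X_t$, the learner chooses $A_t\in[K]$ and receives $Y_t\sim\mathrm{Ber}(m_{A_t}(X_t))$. The *value function*, the gaps and the regret are
$$M=\max_a m_a,\qquad \Delta_a=M-m_a,\qquad R_n=\sum_{t\le n}\Delta_{A_t}(X_t).$$
We assume $M\in[1/4,3/4]$. Our upper bounds extend to any rewards with $|Y_t|\le B_Y$, by passing the learner a Bernoulli variable of mean $1/2+Y_t/(4B_Y)$.

The candidate decision rules are $\{\pi_u:u\in V\}$, where $(V,\varrho)$ is a metric space of *boundaries*. An *instance* is a triple $\nu=(P,m,v)$ for which $\pi_v$ is optimal. A *model* $\mathcal M$ is a set of instances. All functions of the context below are assumed measurable.

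**Assumption 1 (Finite dimension).** The diameter of $V$ is at most one. For some $D\ge1$, every ball is covered by $2^D$ balls of half its radius.

Let $\mathcal A_z(x)=\{\pi_u(x):\varrho(u,v)\le z\}$ be the set of arms recommended at $x$ by boundaries near the truth.

**Assumption 2 (Two-sided margin).** There are $\alpha>0$ and $L\ge1$ such that, for all $\nu\in\mathcal M$, $z>0$ and $u\in V$,
$$P(\#\mathcal A_z(X)>1)\le Lz^\alpha,\tag{1}$$
$$\mathbb E\max_{a\in\mathcal A_z(X)}\Delta_a(X)^2\le Lz^{2+\alpha},\tag{2}$$
$$\mathbb E\,\Delta_{\pi_u(X)}(X)\ge \varrho(u,v)^{1+\alpha}/L.\tag{3}$$

Both assumptions are in force throughout, and we put $\kappa=2+\alpha$. The standard case is $\alpha=1$, where the arms cross transversally (Lemma 12). Nothing is assumed about the shape of $M$. By Cauchy–Schwarz,
$$\mathbb E\max_{a\in\mathcal A_z(X)}\Delta_a(X)\le Lz^{1+\alpha},\qquad P(\pi_u\ne\pi_v)\ge L^{-3}\varrho(u,v)^\alpha.\tag{4}$$

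To obtain bounds without logarithmic slack, we use the *regret per doubling*,
$$W_n=\max_{t\le n}\mathbb E[R_t-R_{\lfloor t/2\rfloor}],\qquad\text{so that}\qquad W_n\le\mathbb ER_n\le\sum_{0\le k\le\log_2 n}W_{\lfloor n/2^k\rfloor}.\tag{5}$$
A polynomial rate for $W_n$ gives the same rate for $\mathbb ER_n$, and bounded $W_n$ gives logarithmic regret.

**Related work.** Regression-oracle reductions [6, 7] estimate every arm's reward and target rates of $\sqrt n$ or slower. The decision-estimation coefficient [8] applies to arbitrary models, but its upper and lower bounds differ by an estimation term that is polynomial in $n$ for nonparametric classes. Chen et al. [9] narrow this gap for convex models. The shared-link model is not convex.

The idea that optimal play supplies free information appears in Graves and Lai [10] and, for linear bandits with finitely many contexts, in Hao et al. [11]. Slivkins et al. [12] characterize when least-squares greedy has sublinear regret on finite reward classes. These results do not give minimax rates for continuous boundaries.

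For single-index rewards, Ma and Cai [4] obtain $\tilde O(n^{1/(2s+1)})$ at margin exponent one with arm-specific $s$-smooth links. Arya et al. [13] obtain $\tilde O(\sqrt n)$ with a common link and a known context score.

Several of our tools are classical. Condition (1) is a disagreement condition [14], and the model-free rate is that of empirical risk minimization under a margin [15, 16]. Majority amplification is from [17], estimation by pairwise tests from [18], and the use of discordant pairs from rank estimation [19].

## 3 Identification from the Value Function

Let $Q_\nu$ be the law of $(X,Y)$ when $X\sim P$ and $Y\sim\mathrm{Ber}(M(X))$. This is an ordinary regression model. It records the rewards of the optimal policy without recording its actions.

The *refinement complexity* $N(\epsilon)\in\{1,2,\dots,\infty\}$ is the least $N$ with the following property. For every pilot $u\in V$, some estimator $\hat v$ based on $N$ i.i.d. draws satisfies
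$$Q_\nu^{N}\{\varrho(\hat v,v)\le\epsilon/4\}\ge7/8\quad\text{for all }\nu\in\mathcal M\text{ with }\varrho(u,v)\le\epsilon.\tag{6}$$
Estimators may be randomized. We take them to be countably valued, which avoids measurability questions. Define
$$T_j=\min\{N(\epsilon_j),\epsilon_j^{-\kappa}\},\qquad \boxed{\ \mathcal C_n=\sup_{j\ge0}\ \epsilon_j^{1+\alpha}\min\{n,T_j\}.\ }$$
We always have $1\le\mathcal C_n\le n^{1/\kappa}$.

The first reduction rests on the following consequence of (2) and the inequality $\mathrm{KL}(\mathrm{Ber}(a)\|\mathrm{Ber}(b))\le(a-b)^2/\{b(1-b)\}$.

**Lemma 3 (Greedy data resemble optimal data).** The law of $(X,Y)$ under the rule $\pi_u$ has KL divergence at most $6L\varrho(u,v)^\kappa$ from $Q_\nu$.

A converse needs a condition, since a model could encode $v$ in the rewards of clearly inferior arms. Let
$$\delta_v(x,a)=\inf\{\varrho(u,v):\pi_u(x)=a\},\qquad\inf\emptyset=1.$$
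This is how far the boundary must move before arm $a$ is chosen at $x$. The *completion* of $\nu$ is $\nu^\circ=(P,m^\circ,v)$, where
$$m_a^\circ(x)=M(x)\{1-\delta_v(x,a)/2\}.$$
We call $\mathcal M$ *closed* if it contains the completions of its members.

**Lemma 4 (Completion).** Completions satisfy Assumption 2 with a constant depending only on $L$ and $\alpha$. Moreover, for every $z>0$ and every random action $A$,
$$\Pr\{A\ne\pi_v(X)\}\le Lz^\alpha+8\,\mathbb E\Delta^\circ_A(X)/z.\tag{7}$$

Since $Q_{\nu^\circ}=Q_\nu$, every model can be closed without changing $N$. Closing it relaxes only what it says about each arm where that arm is suboptimal.

## 4 Refine-and-Probe

The policy estimates $v$ by descending through the scales $\epsilon_j$. A *vote* at scale $j$ is a point of $V$, and it is *good* if it lies within $\epsilon_j/4$ of $v$.

Given $u$ and a list of votes, the operation $\mathrm{Step}_j(u)$ looks for a point within $\epsilon_j/4$ of more than half of the votes. It returns that point if the point lies within $2\epsilon_j$ of $u$, and returns $u$ in all other cases. Fix $u_0\in V$ and put $k_0=\lceil8(\kappa+1)\rceil$.

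Votes come from the estimators in (6) or from the following experiment.

**Lemma 5 (Probes).** For each $j$ there is a procedure, called a probe of depth $j$, that uses no reward model and no earlier data. It lasts a deterministic number of rounds, at most $CKD\epsilon_j^{-\kappa}$. It has expected regret at most $CKD/\epsilon_j$, and returns a good vote at scale $j$ with probability at least $3/4$.

Call scale $j$ *passive* if $N(\epsilon_j)\epsilon_j^\kappa\le c_0:=1/(192L\,20^\kappa)$, and *active* otherwise. Put
$$S_i=\max_{j\le i}\epsilon_j^{1+\alpha}T_j,\qquad\tau_i=S_i\epsilon_i^{-1-\alpha},\qquad n_i=\lceil C_0KD\tau_i\rceil,$$
where $C_0$ is a sufficiently large constant.

> **Algorithm 1: Refine-and-Probe.** Set $\hat v_0=u_0$. For stages $i=0,1,2,\dots$:
>
> 1. *Greedy phase.* Play $\pi_{\hat v_i}$ for $n_i$ rounds. For each passive $j\le i$, reserve $k_0(i+1-j)$ blocks of $N(\epsilon_j)$ of these rounds. All blocks are disjoint.
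> 2. *Probing phase.* For each active $j\le i$, run $k_0$ new probes of depth $j$.
> 3. *Descent.* Starting from $u_0$, compute $u_{j+1}=\mathrm{Step}_j(u_j)$ for $j=0,\dots,i$.
>    - If $j$ is passive, each of its blocks casts one vote, using the estimator in (6) with pilot $u_j$.
>    - If $j$ is active, the votes are those of all $k_0(i+1-j)$ probes of depth $j$ run so far.
> 4. Set $\hat v_{i+1}=u_{i+1}$.

The estimators are used as black boxes. Any estimators satisfying (6) may be substituted, with their sample sizes in place of $N$.

## 5 Regret Guarantees

**Global convergence.** If $\hat v_i$ is inaccurate, Lemma 3 still validates the passive votes at all scales above one twentieth of its error. The next descent therefore corrects it. No stability condition or accurate initialization is required.

**Proposition 6 (Estimation rate).** For every $\nu\in\mathcal M$ and $i\ge0$, Algorithm 1 satisfies $\mathbb E\varrho(\hat v_i,v)^\kappa\le C\epsilon_i^\kappa$.

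**From boundary error to regret.** Proposition 6 yields the upper bound below. For the lower bound, we run an arbitrary bandit policy on supervised data and read the boundary off its actions.

**Theorem 7 (Minimax regret of boundary learning).** Let $\mathcal M$ be any model satisfying Assumptions 1 and 2.

(a) For all $n$, Algorithm 1 satisfies $\sup_{\nu\in\mathcal M}W_n\le CKD\,\mathcal C_n$.

(b) If $\mathcal M$ is closed, then for all $n$ every policy satisfies $\sup_{\nu\in\mathcal M}W_n\ge c\,\mathcal C_n-D$.

For fixed $K,D,L,\alpha$, the minimax value of $1+W_n$ is thus of order $\mathcal C_n$, uniformly over closed models and horizons. The size of the reward class enters only through $N$.

**Corollary 8 (When greedy play is enough).** Let $\mathcal M$ be closed.

(a) If the minimax regret is $o(n^{1/\kappa})$, then Algorithm 1 is greedy in all but $O(\log n)$ of its first $n$ rounds.

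(b) For $\alpha=1$, bounded regret per doubling is attainable if and only if $N(\epsilon_j)=O(\epsilon_j^{-2})$ as $j\to\infty$.

(c) For $\alpha=1$ and $N(\epsilon_j)\asymp\epsilon_j^{-q}$ with $q>2$, the minimax regret is of order $n^{1-2/\min\{q,3\}}$.

So either a closed model fails to improve on the model-free rate $n^{1/\kappa}$, or almost purely greedy play is optimal for it. The data themselves can also be compared.

**Corollary 9 (Asymptotically i.i.d. data).** Suppose $\sum_jT_j\epsilon_j^\kappa<\infty$. Let $\mathbb P_{\nu,i}$ be the joint law of all pairs $(X_t,Y_t)$ from the greedy phases of stages $i,i+1,\dots$. Then
$$\sup_{\nu\in\mathcal M}\mathrm{TV}(\mathbb P_{\nu,i},Q_\nu^\infty)\to0\qquad(i\to\infty).$$

After an arbitrarily slowly growing burn-in, every test or confidence set that is asymptotically valid for i.i.d. regression on $M$ is therefore asymptotically valid for these data.

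## 6 Shared Links and Mirror Symmetry

We now apply Theorem 7 to the questions raised in [5]. Constants here may depend on $d,K,B$ and $\mathcal X_0$, introduced next.

Fix an open convex set $\mathcal X\subseteq\mathbb R^d$, a bounded set $\mathcal X_0\subseteq\mathcal X$, and $B\ge1$. The context density $p$ on $\mathcal X$ is unknown and satisfies
$$p(x)\le Be^{-|x|/B}\ \text{ on }\mathcal X,\qquad p(x)\ge1/B\ \text{ on }\mathcal X_0.\tag{8}$$

Fix also a graph on $[K]$ without isolated vertices, in which $a\sim b$ means that the two arms share a boundary. Write $\tilde x=(1,x)$. A *polyhedral boundary* is a family of unit vectors $v_{ab}=-v_{ba}\in\mathbb R^{d+1}$, indexed by $a\sim b$, with two properties.

- The cells $\Gamma_a(v)=\{x\in\mathcal X:v_{ab}^\top\tilde x\ge0\text{ for all }b\sim a\}$ cover $\mathcal X$ and have disjoint interiors.
- For each $a\sim b$, some ball $O_{ab}\subseteq\mathcal X_0$ of radius $1/B$ is centered on $\{v_{ab}^\top\tilde x=0\}$ and meets no third cell.

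Let $V$ be the set of these boundaries, with $\varrho(u,v)=\frac12\max_{a\sim b}|u_{ab}-v_{ab}|$. The rule $\pi_v$ selects the first cell containing $x$.

**The shared-link model.** Let $m_a(x)=g(\beta_a^\top\tilde x)$, where $|\beta_a|\le B$ and $|\beta_a-\beta_b|\ge1/B$ for $a\sim b$. We require that the vectors $v_{ab}=(\beta_a-\beta_b)/|\beta_a-\beta_b|$ form a polyhedral boundary. The unknown link $g:\mathbb R\to[1/4,3/4]$ is nondecreasing and $B$-Lipschitz. Its slope is at least $1/B$ on an interval containing all index values over $\mathcal X_0$.

The *crossing slope* of $a\sim b$ is the norm of the gradient of $\beta_a^\top\tilde x$ along the hyperplane where the two indices agree. It vanishes exactly when their slope vectors are linearly dependent. For $\phi\in[0,1]$, let $\mathcal S_\phi$ consist of the instances whose crossing slopes are all at least $\phi$.

**Theorem 10 (Shared-link bandits).** Let $\psi=\max\{\phi,n^{-1/3}\}$. Algorithm 1 satisfies
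$$\sup_{\mathcal S_\phi}\mathbb ER_n\le C\,\psi^{-1}\log(en\psi^3).$$
For $K=2$, $d\ge2$, $\mathcal X=\mathcal X_0=(-1,1)^d$ and $B$ large enough, every policy satisfies the reverse inequality with $c$ in place of $C$. The constants do not depend on $\phi$ or $n$.

For fixed $\phi>0$, regret is logarithmic with intercepts, unequal norms, multiple arms and unknown discontinuous densities, and Corollary 9 applies. When parallel indices are allowed, the unknown link raises the regret to $n^{1/3}$. The hard instances have slopes of different lengths pointing in nearly the same direction, so the unit-norm assumption of [5] excludes them.

**Decision stability.** In the setting of [5], replacing the played reward by $M(X)$ changes the mean NBL update at $u$ by $O(|u-v|^2)$. The stability coefficient therefore describes one estimating equation under $Q_\nu$, and a negative value is no obstacle to greedy learning.

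The equilibrium proof in [5] uses the fact that reflection in the boundary exchanges the two arms. That symmetry can replace the index structure altogether.

**Theorem 11 (Mirror-symmetric rewards).** Let $d\ge2$ and $X\sim N(0,I_d)$. Consider all two-arm instances with
$$m_-(x)=m_+(x-2(v^\top x)v),\qquad|v|=1,$$
where $m_+:\mathbb R^d\to[1/4,3/4]$ is $B$-Lipschitz, $\partial_vm_+\ge0$, and $\partial_vm_+\ge1/B$ on the unit ball. On this model, Algorithm 1 has regret $O(\log n)$.

The estimator behind Theorem 11 is the NBL update restricted to a narrow band around the current boundary.

## 7 Conclusion

For closed models with a finite-dimensional boundary and a two-sided margin, regret is set by the cheaper of two operations at each scale: regression on the value function, or a model-free experiment.

Some limitations remain. The bounds of Theorem 7 differ by a factor of order $KD$, and (5) can lose a logarithm for cumulative regret. Algorithm 1 searches nets and is not efficient in high dimension. Section 6 does not track $d$, so it does not recover the linear dimension dependence of [5]. Sharp dimension dependence and infinite-dimensional boundaries are open.

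## A Proofs for the Upper Bound

By Assumption 1, every ball of radius $\epsilon$ contains an $\eta\epsilon$-net of itself with at most $(4/\eta)^D$ points, for $\eta\le1$.

### A.1 Descents

Consider a sequence $u_{j+1}=\mathrm{Step}_j(u_j)$ starting at $u_0$. Let $F_j$ be the event that $\varrho(u_j,v)\le\epsilon_j$ and at most half of the votes at scale $j$ are good.

Suppose $\varrho(u_j,v)\le\epsilon_j$ and $F_j$ fails. A majority point exists, since $v$ is one. Any majority point is within $\epsilon_j/4$ of a good vote, hence within $\epsilon_{j+1}$ of $v$, and it is accepted. In every case, step $k$ moves by at most $2\epsilon_k$. Considering the first $F_j$ that occurs gives
$$\varrho(u_i,v)\le\max\Big\{\epsilon_i,\ \max_{j<i}5\epsilon_j\mathbf 1_{F_j}\Big\}.\tag{9}$$

If $k_0l$ independent votes are each good with probability at least $3/4$, Hoeffding's inequality gives
$$\Pr(\text{at most half are good})\le e^{-k_0l/8}\le2^{-(\kappa+1)l}.\tag{10}$$
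We also use
$$\sum_{j<i}(5\epsilon_j)^\kappa\,2^{-(\kappa+1)(i-j)}\le(5\epsilon_i)^\kappa.\tag{11}$$

### A.2 Proof of Lemma 5

We first define a *trial* at scale $\epsilon\le1$ around $u$. Take an $\eta\epsilon$-net $\mathcal N\subseteq\mathbb B(u,\epsilon)$ and put $\mathcal A(x)=\{\pi_w(x):w\in\mathcal N\}$. For $\ell=\lceil CKD\epsilon^{-\kappa}\rceil$ rounds, draw $A_t$ uniformly from $\mathcal A(X_t)$. Return a maximizer over $w\in\mathcal N$ of $\sum_tI_t(w)$, where
$$I_t(w)=\#\mathcal A(X_t)\,Y_t\,\mathbf 1\{A_t=\pi_w(X_t)\}.$$
By (4), each round has expected regret at most $L\{\epsilon+\varrho(u,v)\}^{1+\alpha}$.

Suppose $\varrho(u,v)\le\epsilon$. Let $w^\circ\in\mathcal N$ be nearest to $v$, and let $w\in\mathcal N$ satisfy $\varrho(w,v)>\epsilon/4$. The variable $I_t(w^\circ)-I_t(w)$ is bounded by $K$, and by (1) its second moment is at most $2KL(2\epsilon)^\alpha$. By (3) and (4), for small $\eta$ its mean is at least
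$$(\epsilon/4)^{1+\alpha}/L-L(\eta\epsilon)^{1+\alpha}\ge c\epsilon^{1+\alpha}.$$
Bernstein's inequality shows that $w$ is returned with probability at most $\exp(-c\ell\epsilon^\kappa/K)$. After a union bound, the trial returns a point within $\epsilon/4$ of $v$ with probability at least $3/4$.

A probe of depth $j$ is a descent over $k=0,\dots,j+1$. Its votes at scale $k$ come from $k_0(j+2-k)$ fresh trials at scale $\epsilon_k$ around $u_k$, and it returns $u_{j+2}$.

By (10), $\Pr(F_k)\le2^{-(\kappa+1)(j+2-k)}$. These probabilities sum to less than $1/4$, and $\epsilon_{j+2}=\epsilon_j/4$, so the output is good with probability at least $3/4$. By (9) and (11), $\mathbb E\varrho(u_k,v)^\kappa\le C\epsilon_k^\kappa$. The length and the expected regret are therefore at most
$$CKD\sum_k(j+2-k)\epsilon_k^{-\kappa}\le CKD\epsilon_j^{-\kappa}\quad\text{and}\quad CKD\sum_k(j+2-k)\epsilon_k^{-1}\le CKD/\epsilon_j.\qquad\square$$

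### A.3 Proof of Proposition 6

The definitions give $\tau_0=1$, $\tau_{i+1}\ge2\tau_i$, and $T_j\le2^{-(i-j)}\tau_i$ for $j\le i$. Passive scales have $T_j=N(\epsilon_j)$, and active scales have $T_j\ge c_0\epsilon_j^{-\kappa}$. The blocks of stage $i$ thus need at most $4k_0\tau_i$ rounds, and its probes need at most $CKD\tau_i$. Choose $C_0\ge1$ so that both numbers are at most $n_i$.

Put $e_i=\varrho(\hat v_i,v)$ and consider the descent in stage $i$. We claim that
$$\Pr(F_j,\ e_i\le20\epsilon_j)\le2^{-(\kappa+1)(i+1-j)},\qquad j\le i.\tag{12}$$

For active $j$, the probes use disjoint deterministic sets of rounds and no outside data. They are independent, so (10) applies.

For passive $j$, condition on the earlier stages, the probes of stage $i$, and the blocks of scales below $j$. This fixes $\hat v_i$ and $u_j$, and leaves the blocks of scale $j$ i.i.d. under $\pi_{\hat v_i}$. If $e_i\le20\epsilon_j$, Lemma 3 and Pinsker's inequality bound the total variation between one block and $Q_\nu^{N(\epsilon_j)}$ by
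$$\{3L\,N(\epsilon_j)(20\epsilon_j)^\kappa\}^{1/2}\le1/8.$$
If also $\varrho(u_j,v)\le\epsilon_j$, then by (6) each vote is good with probability at least $3/4$. Now (10) proves (12).

At scales with $e_i>20\epsilon_j$ we have $5\epsilon_j<e_i/4$. Hence (9), (11) and (12) give
$$\mathbb Ee_{i+1}^\kappa\le(1+5^\kappa)\epsilon_{i+1}^\kappa+4^{-\kappa}\mathbb Ee_i^\kappa.$$
The ratios $x_i=\mathbb Ee_i^\kappa/\epsilon_i^\kappa$ satisfy $x_0\le1$ and $x_{i+1}\le1+5^\kappa+2^{-\kappa}x_i$, so they are bounded. $\square$

### A.4 Proof of Theorem 7(a)

Taking the index $j\le i$ that attains $S_i$ shows that
$$\min\{n\epsilon_i^{1+\alpha},S_i\}\le\mathcal C_n.\tag{13}$$
By (4) and Proposition 6, the greedy rounds of stage $i$ up to time $n$ have expected regret at most $C\epsilon_i^{1+\alpha}\min\{n,n_i\}$. By (13), this is at most $CKD\,\mathcal C_n$.

The probes of stage $i$ begin by time $n$ only if $n\ge\tau_i$. In that case (13) gives $S_i\le\mathcal C_n$. If $j^*$ is the largest active index up to $i$, their expected regret is at most
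$$CKD\sum_{j\le j^*}\epsilon_j^{-1}\le CKD\,\epsilon_{j^*}^{-1}\le CKD\,S_i.$$

Finally, stage $i$ ends at a time $t_i$ between $C_0KD\tau_i$ and $8C_0KD\tau_i$, so $t_{i+4}\ge2t_i$. Every window $(\lfloor t/2\rfloor,t]$ therefore meets at most five stages. $\square$

## B Proofs for the Lower Bound and the Corollaries

### B.1 Proof of Lemma 4

Condition (1) does not involve the rewards. For $a\in\mathcal A_z(x)$ we have $\Delta_a^\circ(x)\le z\mathbf 1\{\#\mathcal A_z(x)>1\}$, which gives (2).

Suppose $z\le1$, $\#\mathcal A_z(x)=1$ and $a\ne\pi_v(x)$. Then $\delta_v(x,a)\ge z$, so $\Delta_a^\circ(x)\ge z/8$. This proves (7), which is trivial for $z>1$.

To obtain (3), apply (7) with $A=\pi_u(X)$ and $z=(2L^4)^{-1/\alpha}\varrho(u,v)$, and use the second inequality in (4). $\square$

### B.2 Proof of Theorem 7(b)

Fix $j$ and put $\epsilon=\epsilon_j$, $T=\min\{n,T_j\}$ and $t=\lfloor c_1T\rfloor$, where $c_1\le1/2$ is small. Then
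$$t\le n,\qquad t<N(\epsilon),\qquad t\epsilon^\kappa\le c_1.$$
It suffices to show that $\sup_\nu W_n\ge c\epsilon^{1+\alpha}T-D$.

Let $C_1\ge1$ be large. If $t\epsilon^\alpha<C_1D$, then $\epsilon^{1+\alpha}T\le(C_1D+1)/c_1$ and the claim is trivial for small $c$. So assume $t\epsilon^\alpha\ge C_1D$, which implies $t\ge c_1T/2$. Suppose that a policy has
$$\sup_\nu W_n\le c_2t\epsilon^{1+\alpha}.\tag{14}$$
For small $c_2$ we construct estimators satisfying (6) with $t$ samples, contradicting $t<N(\epsilon)$. Fix a pilot $u$ and an instance $\nu\in\mathcal M$ with $\varrho(u,v)\le\epsilon$.

**Step 1: The policy makes few mistakes.** Run the policy on $\nu^\circ\in\mathcal M$, and let $Z=\#\{s\le t:A_s\ne\pi_v(X_s)\}$. On the window ending at $\lfloor t/2^k\rfloor$, apply (7) with $z=\sqrt{c_2}\,\epsilon\,2^{k/(1+\alpha)}$. By (14), the expected number of mistakes in that window is at most
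$$(Lc_2^{\alpha/2}+8\sqrt{c_2})\,t\epsilon^\alpha\,2^{-k/(1+\alpha)}.$$
Summing over $k$ gives $\mathbb EZ\le c_3t\epsilon^\alpha$, where $c_3\le1$ can be made arbitrarily small by the choice of $c_2$.

**Step 2: Its actions reveal the boundary.** Let $\mathcal N$ be an $\eta\epsilon$-net of $\mathbb B(u,\epsilon)$, and let $\hat v$ minimize $\hat Z_w=\#\{s\le t:A_s\ne\pi_w(X_s)\}$ over $\mathcal N$. The binomial variable $Z_w=\#\{s\le t:\pi_w(X_s)\ne\pi_v(X_s)\}$ satisfies $|\hat Z_w-Z_w|\le Z$.

Put $\ell=t(\epsilon/4)^\alpha/(8L^3)$. If $\varrho(w,v)>\epsilon/4$, then $\mathbb EZ_w\ge8\ell$ by (4), and Chernoff's bound gives $\Pr(Z_w\le4\ell)\le e^{-\ell}$. The net point $w^\circ$ nearest to $v$ has $\mathbb EZ_{w^\circ}\le Lt(\eta\epsilon)^\alpha$.

Choose $\eta$ and $c_3$ so that, by Markov's inequality, $Z<\ell$ and $Z_{w^\circ}<\ell$ with probability at least $31/32$. Then choose $C_1$ so that $(4/\eta)^De^{-\ell}\le1/32$. With probability at least $15/16$, we have $\hat Z_{w^\circ}<2\ell$, while every $w$ with $\varrho(w,v)>\epsilon/4$ has $\hat Z_w>3\ell$. On this event $\varrho(\hat v,v)\le\epsilon/4$.

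**Step 3: The run can be simulated.** Given i.i.d. draws $(X_s,Y_s^*)$ from $Q_\nu$, show $X_s$ to the policy. When it plays $A_s$, return $Y_s^*$ multiplied by an independent Bernoulli variable of mean $1-\delta_u(X_s,A_s)/2$. This uses only the data and the pilot.

The simulated means lie in $[1/8,3/4]$. They differ from those of $\nu^\circ$ by at most $\epsilon$, because $|\delta_u-\delta_v|\le\varrho(u,v)$. They coincide with those of $\nu^\circ$ when $A_s=\pi_v(X_s)=\pi_u(X_s)$. The chain rule and (1) give
$$\mathrm{KL}(\text{real run}\,\|\,\text{simulated run})\le10\epsilon^2(\mathbb EZ+Lt\epsilon^\alpha)\le10(1+L)c_1.$$
For small $c_1$, the total variation distance is at most $1/16$. Applied to the simulated run, $\hat v$ therefore satisfies (6). $\square$

### B.3 Proofs of Corollaries 8 and 9

For Corollary 8(a), take $n=\lceil\epsilon_j^{-\kappa}\rceil$. Theorem 7(b) and (5) give $\epsilon_j^{1+\alpha}T_j\le\mathcal C_n=o(1/\epsilon_j)$. Hence $T_j\epsilon_j^\kappa\to0$ and only finitely many scales are active. Each probing phase then has bounded length, and $O(\log n)$ stages begin by time $n$.

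For (b), $\mathcal C_n$ is bounded if and only if $\sup_j\epsilon_j^2T_j<\infty$, which is the stated condition. For (c), $T_j\asymp\epsilon_j^{-\min\{q,3\}}$ gives $\mathcal C_n\asymp n^{1-2/\min\{q,3\}}$, and we apply Theorem 7 and (5).

For Corollary 9, the chain rule, convexity of KL, Lemma 3 and Proposition 6 give
$$\mathrm{KL}(\mathbb P_{\nu,i}\|Q_\nu^\infty)\le C\sum_{k\ge i}n_k\epsilon_k^\kappa\le CKD\sum_{k\ge i}S_k\epsilon_k.$$
This tends to zero, since $\sum_kS_k\epsilon_k\le\sum_k\sum_{j\le k}\epsilon_j^{1+\alpha}T_j\epsilon_k=2\sum_jT_j\epsilon_j^\kappa<\infty$. Pinsker's inequality completes the proof. $\square$

## C Proofs for Section 6

### C.1 Polyhedral boundaries

Assumption 1 holds because $V$ is a bounded subset of a finite-dimensional normed space.

Each hyperplane meets the bounded set $\mathcal X_0$, so the last $d$ coordinates of $v_{ab}$ have norm at least $c$. Each cell $\Gamma_a(v)$ contains half of a ball $O_{ab}$. It therefore contains a point $x_a\in\mathcal X_0$ with $v_{ab}^\top\tilde x_a\ge c$ for all $b\sim a$. Moving from $x\in\mathcal X$ toward $x_a$ gives
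$$\mathrm{dist}(x,\Gamma_a(v))\le C|\tilde x|\max_{b\sim a}(-v_{ab}^\top\tilde x)_+.\tag{15}$$
The cells are convex with nonempty disjoint interiors, so an interior point of one cell lies in no other. Write $\frac12O_{ab}$ for the concentric ball of half the radius.

**Lemma 12.** Assume (8). Suppose each $m_a$ is $C$-Lipschitz and is optimal on $\Gamma_a(v)$. Suppose also that $\Delta_{a'}(x)\ge c|v_{ab}^\top\tilde x|$ whenever $x\in\frac12O_{ab}$ and $a'\ne\pi_v(x)$. Then Assumption 2 holds with $\alpha=1$.

*Proof.* Let $\varrho(u,v)\le z$ and $\pi_u(x)=a\ne\pi_v(x)$. Then $v_{ab}^\top\tilde x\ge-2z|\tilde x|$ for every $b\sim a$, and $v_{ab}^\top\tilde x\le0$ for some $b\sim a$. So $x$ belongs to
$$E_z=\bigcup_{a\sim b}\{|v_{ab}^\top\tilde x|\le2z|\tilde x|\},$$
and (15) gives $\Delta_a(x)\le Cz|\tilde x|^2$. The part of $E_z$ with $k\le|x|<k+1$ has volume at most $Cz(k+2)^d$. By (8), $\mathbb E[|\tilde X|^4\mathbf 1_{E_z}]\le Cz$, which proves (1) and (2).

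For (3), take an edge $ab$ attaining $\varrho(u,v)$. On $\frac12O_{ab}$, the two rules differ wherever $u_{ab}^\top\tilde x$ and $v_{ab}^\top\tilde x$ have opposite signs. Choose orthonormal coordinates $(s,y)$ at the center of this ball so that $v_{ab}^\top\tilde x$ is a positive multiple of $s$. Write $u_{ab}^\top\tilde x=\lambda s+l(y)$, where $|\lambda|\le1$ and $l$ is affine with coefficient norm $\sigma$.

If $\lambda<0$, the signs differ on at least half of the ball, and the regret is at least $c$. If $\lambda\ge0$, then $|u_{ab}-v_{ab}|\le C\sigma$, since both are unit vectors. On a set of $y$ of fixed measure near the center, $|l(y)|\ge c\sigma$. For those $y$, the signs differ whenever $s\,l(y)<0$ and $|s|\le c'\sigma$. Integrating the gap gives regret at least $c\sigma^2$. $\square$

The shared-link model meets these hypotheses. An arm with the largest index at $x$ has $x$ in its cell, so arm $a$ is optimal on the interior of $\Gamma_a(v)$, and by continuity on all of it. On $\frac12O_{ab}$, the indices of $a$ and $b$ differ by at least $|v_{ab}^\top\tilde x|/B$. By (15), every third index is at least $c$ below the maximum there. The slope bound on $g$ converts these index gaps into reward gaps.

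### C.2 Discordant pairs

Let $\Omega_\pm=\{(s,y)\in\mathbb R\times\mathbb R^{d-1}:1\le\pm s\le2,\ |y|\le1\}$ and $\Omega=\Omega_+\cup\Omega_-$. Let $\mathcal F$ consist of the functions equal to $\mu_\pm+q_\pm s+w_\pm^\top y$ on $\Omega_\pm$, with
$$\mu_+=0,\qquad|w_+|=1,\qquad|\mu_-|,\ |q_\pm|,\ |w_+-w_-|\le1/40.$$
Distances $\|f-f'\|$ are Euclidean distances between coefficient vectors.

**Lemma 13.** If $f,f'\in\mathcal F$ are at distance $r>0$, there is $G\subseteq\Omega^2$ with volume at least $cr$, and all sections of volume at most $Cr$, such that
$$f(x)-f(x')\ge cr\quad\text{and}\quad f'(x)-f'(x')\le-cr\qquad\text{for }(x,x')\in G.$$

*Proof.* Suppose first that $w_+^\top w'_+<0$, so that $r\asymp1$. Take $x'=(3/2,0)$ and $x=(3/2,(w_+-w'_+)/4)$. Then $f(x)-f(x')\ge1/4$ and $f'(x)-f'(x')\le-1/4$, and a fixed neighborhood of this pair serves as $G$.

Now suppose $w_+^\top w'_+\ge0$. On $\Omega_\pm$, write
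$$f'=\xi_\pm+\lambda_\pm f+\zeta_\pm s+\omega_\pm^\top y,\qquad\omega_\pm\perp w_\pm.$$
Let $\sigma$ be the maximum of $|f'(x)-f'(x')|$ over pairs in $\Omega\cap\{|y|\le1/2\}$ with $f(x)=f(x')$.

For each admissible $s$ and each level $l\in[0,1/8]$, the set $\{y:|y|\le1/2,\ f(s,y)=l\}$ is a disc orthogonal to $w_\pm$. It is centered on $\mathbb Rw_\pm$ and has radius at least $1/4$. (For $d=2$ it is a point and $\omega_\pm=0$.) Comparing points of these discs gives three bounds.

- Moving within one disc gives $|\omega_\pm|\le C\sigma$.
- Comparing centers at different $s$ gives $|\zeta_\pm|\le\sigma$.
- Comparing centers in $\Omega_+$ and $\Omega_-$ at $l=0$ and $l=1/8$ gives $|\xi_+-\xi_-|+|\lambda_+-\lambda_-|\le C\sigma$.

The normalization gives $\xi_+=0$, $\lambda_+\ge0$ and $\lambda_+^2+|\omega_+|^2=1$. Hence $|1-\lambda_+|\le C\sigma$, and so $r\le C\sigma$.

Put $h=f'-f$. We have found $x_0,x_0'\in\Omega\cap\{|y|\le1/2\}$ with $f(x_0)=f(x_0')$ and $h(x_0)-h(x'_0)\le-cr$. Since $h$ is $Cr$-Lipschitz on each of $\Omega_\pm$, we have $h(x)-h(x')\le-cr/2$ on relative neighborhoods of $x_0,x_0'$ of fixed radius.

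Let $G$ consist of the pairs in these neighborhoods with $c'r\le f(x)-f(x')\le2c'r$, where $c'\le c/8$ is small. The $y$-gradient of $f$ has norm between $39/40$ and $41/40$, which gives both volume bounds. On $G$ we have $f'(x)-f'(x')\le2c'r-cr/2\le-cr/4$. $\square$

### C.3 Proof of Theorem 10: upper bound

We show that
$$N(\epsilon)\le C/(\phi\epsilon^2)\qquad\text{for }0<\epsilon\le c\phi.\tag{16}$$
For larger $\epsilon$, the quantity $\epsilon^{-3}$ obeys the same bound. Thus $\mathcal C_n\le C\min\{1/\phi,n^{1/3}\}$, and the result follows from Theorem 7(a) and (5). To prove (16), it suffices to estimate each $v_{ab}$ to within $c''\epsilon$, with $c''$ and the failure probability arbitrarily small constants. We then round to a net of $V$.

**Step 1: Rescaling.** Let $u$ be the pilot and use its ball $O_{ab}$. By (15), only the cells $\Gamma_a(v)$ and $\Gamma_b(v)$ meet $\frac12O_{ab}$. Let $c_4\phi s$ be the signed distance to the pilot hyperplane, and let $y/(4B)$ be orthonormal coordinates along it, with origin at the center of the ball.

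Choose $c_4$ small, and then require $\epsilon/\phi$ to be small. Then $\Omega\subseteq\frac12O_{ab}$, arm $a$ is optimal on $\Omega_+$, and arm $b$ is optimal on $\Omega_-$. The density of $(s,y)$ on $\Omega$ is of order $\phi$.

Write the two indices as $\bar\mu_\pm+\bar q_\pm s+\bar w_\pm^\top y$ and put $\gamma=|\bar w_+|$. Since $|u_{ab}-v_{ab}|\le2\epsilon$,
$$\frac{\phi}{8B}\le\gamma\le1,\quad|\bar q_\pm|\le Bc_4\phi,\quad\bar q_+-\bar q_-\ge c\,c_4\phi,\quad|\bar\mu_+-\bar\mu_-|+|\bar w_+-\bar w_-|\le C\epsilon.\tag{17}$$
Subtracting $\bar\mu_+$ from the optimal index and dividing by $\gamma$ therefore gives a function $f^*\in\mathcal F$. On $\Omega$, the value $M$ is an increasing function of $f^*$ with slope at least $\gamma/B$.

**Step 2: Pairwise tests.** For $f,f'\in\mathcal F$ at distance $r$, take $G$ from Lemma 13. Given $\ell$ draws from $Q_\nu$, declare $f$ the winner if
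$$U=\frac1{\ell(\ell-1)}\sum_{i\ne k}(Y_i-Y_k)\mathbf 1_G(X_i,X_k)$$
is positive, and declare $f'$ the winner otherwise.

If $f^*$ is within a small constant multiple of $r$ from $f$, then $\mathbb EU\ge c\gamma\phi^2r^2$. If it is that close to $f'$, then $\mathbb EU\le-c\gamma\phi^2r^2$. The set $\Omega$ has probability $O(\phi)$, and sections of $G$ have probability $O(\phi r)$. Hence
$$\mathrm{Var}\,U\le C(\phi^3r^2/\ell+\phi^2r/\ell^2).$$
Put $\chi_r=1/(\ell\phi\gamma^2r^2)$. By Chebyshev's inequality, the error probability in either case is at most $\min\{1,C(\chi_r+\chi_r^2)\}\le C'\chi_r$.

**Step 3: Estimation.** Let $r_k=2^{-k}\operatorname{diam}\mathcal F$. Fix a maximal $\eta r_k$-separated subset $\mathcal N_k$ of $\mathcal F$, with $\eta$ small, and one test for each pair of its points.

Start from any $f_0\in\mathcal F$. Given $f_k$, the candidates are the points of $\mathcal N_k$ within $2r_k$ of $f_k$. Test all pairs of candidates at distance at least $r_k/4$. Let $f_{k+1}$ be an unbeaten candidate, or $f_k$ if there is none. The steps are summable, so $f_k$ has a limit $\hat f$.

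Let $f^\circ\in\mathcal N_k$ be nearest to $f^*$. The points of $\mathcal N_k$ within $3r_k$ of $f^*$ form a nonrandom set of bounded size. With probability at least $1-C\chi_{r_k}$, the point $f^\circ$ beats all of those at distance at least $r_k/4$ from it. On this event, $\|f_k-f^*\|\le r_k$ implies $\|f_{k+1}-f^*\|\le r_{k+1}$.

Also, $\|f_k-f^*\|\le r_k$ implies $\|\hat f-f^*\|\le5r_k$. Summing the geometric failure probabilities gives
$$\Pr(\|\hat f-f^*\|>r)\le C\chi_r\qquad\text{for all }r>0.$$

Take $r=c_5\epsilon/\gamma$ with $c_5$ small, and then $\ell=C/(\phi\epsilon^2)$ with $C$ large. The estimator itself does not use $\gamma$. The true hyperplane is the graph
$$s=-\frac{(\bar\mu_+-\bar\mu_-)+(\bar w_+-\bar w_-)^\top y}{\bar q_+-\bar q_-},$$
and this ratio is unchanged by the normalization in Step 1. By (17), the corresponding ratio for $\hat f$ has coefficient error at most $Cc_5\epsilon/\phi$. In the original coordinates the error is at most $Cc_5\epsilon$, which proves (16). $\square$

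### C.4 Proof of Theorem 10: lower bound

Let $P$ be uniform. For $\theta\in[0,\psi/2]$, take the indices $x_1+\psi x_2$ and $2x_1+\psi x_2-\theta$, and the link
$$g_\theta(z)=\frac12+\frac{z+\theta\min\{z_+/\psi,1\}}{20},\qquad|z|\le4,$$
extended by constants. These instances belong to $\mathcal S_\phi$. The boundary is $x_1=\theta$, and the gap is at least $|x_1-\theta|/20$.

Changing $\theta$ by $\epsilon$ changes each mean by at most $\epsilon$. Where $|x_1|>2\psi$, neither the optimal arm nor its mean depends on $\theta$, and a mistake costs at least $\psi/20$.

Put $\Lambda=\log(en\psi^3)\ge1$. We may assume $\sup_\theta\mathbb E_\theta R_n\le\Lambda/\psi$, since otherwise we are done. The expected number of mistakes with $|x_1|>2\psi$ is then at most $20\Lambda/\psi^2$. So the KL divergence between the first $t\le n$ rounds under $\theta$ and under $\theta+\epsilon$ is at most $C\epsilon^2(\psi t+\Lambda/\psi^2)$.

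Set $h_t^2=c/(\psi t+\Lambda/\psi^2)$. For small $c$, we have $h_t\le\psi/4$, and the histories before round $t$ under $\theta$ and $\theta+h_t$ are within total variation $1/2$. With probability $h_t/6$, the first coordinate of $X_t$ falls in $\theta+[h_t/3,2h_t/3]$. There the two instances have different optimal arms and gaps at least $h_t/60$. Their expected regrets in round $t$ therefore sum to at least $ch_t^2$.

Averaging over $\theta\in[0,\psi/4]$ and summing over $t$ gives
$$\frac2\psi\int_0^{\psi/2}\mathbb E_\theta R_n\,d\theta\ \ge\ \frac c\psi\sum_{t\le n}\frac1{t+\Lambda\psi^{-3}}\ \ge\ \frac c\psi\log\Big(1+\frac{n\psi^3}{2\Lambda}\Big)\ \ge\ \frac{c'\Lambda}\psi.\qquad\square$$

### C.5 Proof of Theorem 11

Let $V$ consist of the oriented hyperplanes through the origin. The arm $\operatorname{sgn}(v^\top x)$ is optimal, with gap at least $2|v^\top x|/B$ on the unit ball, so Lemma 12 applies. By Theorem 7(a) and (5), it remains to show that $N(\epsilon)\le C\epsilon^{-2}$ for small $\epsilon$.

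For a unit vector $u$ and a small constant $h$, put $Z=u^\top X$ and
$$H(u)=\mathbb E\big[M(X)\operatorname{sgn}(Z)\mathbf 1\{|Z|\le h\}(X-Zu)\big].$$
Write $v=v_{\theta_0}$, where $v_\theta=u\cos\theta+e\sin\theta$, the unit vector $e$ is orthogonal to $u$, and $\theta_0\ge0$. Let $M_\theta$ be $M$ rotated in the plane of $u$ and $e$ so that its mirror has normal $v_\theta$. Define $H_\theta$ by using $M_\theta$ in place of $M$.

By symmetry $H_0=0$, and the Lipschitz bound then gives $|H(u)|\le C\theta_0$. With $Z'=e^\top X$, we have $\partial_\theta M_\theta=Z'\partial_uM_\theta-Z\partial_eM_\theta$ almost everywhere. Therefore
$$\partial_\theta\,e^\top H_\theta=\mathbb E\big[\operatorname{sgn}(Z)\mathbf 1\{|Z|\le h\}\,(Z'^2\,\partial_uM_\theta-ZZ'\,\partial_eM_\theta)\big].$$

The second term is $O(h^2)$. In the first, $\partial_uM_\theta=\partial_{v_\theta}M_\theta+O(\theta)$. Where $Z$ and $v_\theta^\top X$ have the same sign, $\operatorname{sgn}(Z)\,\partial_{v_\theta}M_\theta$ is nonnegative, and it is at least $1/B$ on the unit ball. The remaining wedge contributes $O(\theta)$. The derivative is thus at least $ch-Ch^2-C\theta$. Fixing $h$ small gives $e^\top H(u)\ge c\theta_0$ for all sufficiently small $\theta_0$.

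For a small constant $\eta$, it follows that
$$|u+\eta H(u)-v|^2=|u-v|^2-2\eta\sin\theta_0\,e^\top H(u)+\eta^2|H(u)|^2\le(1-c)|u-v|^2.$$
The increment is orthogonal to $u$, so normalizing the new point does not increase its distance to $v$.

A sample mean over $C\epsilon^{-2}$ fresh draws from $Q_\nu$ is also orthogonal to $u$. It estimates $H(u)$ to within any prescribed multiple of $\epsilon$, with any prescribed constant confidence. A bounded number of such steps from the pilot, followed by rounding to a net, gives (6). $\square$
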